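# Non-stationary Experimental Design beyond Linear Trends: Quasi-analyticity and the Limits of Sublinear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-armed experiment of length $T$ with linear trends, regret of order $\sqrt T$ is attainable up to logarithms, even though the gap between the arms may grow to order $T$. We determine how much of this survives when each arm's slope stays bounded but varies smoothly with $t/T$. The horizon and the smoothness class are known. For classes defined by a log-convex sequence of derivative bounds, the minimax regret is $o(T)$ if the class is quasi-analytic and $\Theta(T)$ otherwise. For trends that are bounded and analytic on a bounded, symmetric, simply connected domain, it is
$$\Theta\big(T(\log T)^{1/4}e^{-\sqrt{g\log T}}\big),$$
where $g$ is the domain's Green's function between the start and the end of the experiment. For these trends we also find, up to constants, the regret needed to estimate the dynamic treatment effect within $Te^{-v}$, for $1\le v\le g\log T/\log\log T$.

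## 1 Introduction

When a treatment effect changes over time, so does the cost of experimenting. Simchi-Levi, Wang and Zheng [12] study two arms whose expected outcomes are linear in time. One late mistake can then cost order $T$, and a careless design loses order $T^2$. They nevertheless obtain minimax regret $\widetilde\Theta(\sqrt T)$, together with a polynomial trade-off between regret and estimation error. They ask what happens when the true trend is nonparametric, and suggest checking the trend on the first phase of the experiment.

Consider a trial in which one drug steadily loses ground because of resistance. Assigning it becomes more harmful every week, so a design with small welfare loss soon stops doing so. If that drug later recovers, the design does not see the recovery. It must either predict it from early observations or pay for a late one.

A line can be predicted from two early observations. We study how far this extends to curves. The answer depends on whether a curve is determined by its behavior at the start of the experiment, which is the classical property of *quasi-analyticity*.

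### 1.1 Main results and contribution

We add a term $Tf_a(t/T)$ to the linear mean of each arm $a$, where the unknown shape $f_a$ lies in a known class. As in [12], means change by $O(1)$ per period. Section 2.1 defines the classes.

| Shape class | Minimax regret |
|---|---|
| Zero (linear trends) [12] | $\widetilde\Theta(\sqrt T)$ |
| Bounded analytic on a fixed domain | $\Theta\big(T(\log T)^{1/4}e^{-\sqrt{g\log T}}\big)$ |
| $\lVert f^{(j)}\rVert_\infty\le M_j$, log-convex, $\sum_j M_j/M_{j+1}=\infty$ | $o(T)$, but $T^{1-o(1)}$ |
| The same with $\sum_j M_j/M_{j+1}<\infty$ | $\Theta(T)$ |
| Bounds on derivatives of orders $2,\dots,p$ | $\Theta(T)$ |

**Checking linearity cannot protect a low-regret design.** Suppose a design has regret $O(T^\beta)$ on linear trends, with $\beta<1$. Then it has regret $\Omega(T^2)$ on every infinite-dimensional convex symmetric class of $C^\infty$ shapes (Theorem 3).

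**The Pareto frontier is not a power law.** For analytic trends, in the range described after Theorem 6, it satisfies
$$\log\frac{T}{\text{Regret}}\cdot\log\frac{T}{\text{Error}}=(1+o(1))\,g\log T .$$

One design, with different inputs, gives all our upper bounds. The lower bounds cover all adaptive randomized designs.

### 1.2 Literature Review

**Regret and inference.** The Pareto formulation for stationary bandits is due to [11]. The closest work is [12]. Its journal version [13] also treats higher-order trends and time-varying noise. Sahu and Wells [10] find the regret cost of inference on current effects, for bounded means with Hölder exponent at most one.

**Smooth non-stationary bandits.** Variation budgets are studied in [2], and smooth or piecewise polynomial means in [6, 7, 8, 15]. For rewards in $[0,1]$, Hölder exponent $p$ and Hölder constant $\lambda$, Suk [15] obtains the non-stationary rate $T^{(p+1)/(2p+1)}\lambda^{1/(2p+1)}$ up to logarithms. Our scaling has $\lambda\asymp T$, for which this expression is $T^{(p+2)/(2p+1)}$, with exponent tending to $1/2$. We show that when gaps may grow as in [12], the rate is instead $T$ for every fixed integer $p\ge2$.

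**Extrapolation.** Demanet and Townsend [3] obtain near-optimal rates for extrapolating an analytic function from perturbed samples on a fixed interval. In our problem the sample locations are adaptive, and their price depends on the unknown function.

**Borrowed techniques.** Our design uses the Exp4 algorithm of [1]. It also revisits an arm when its possible drift reaches its gap, an idea found in [7, 14]. Lemma 1 is a change-of-measure argument in the style of [4]. Testing against a polynomial that vanishes at sample points is standard in optimal recovery [9].

## 2 Experimental Design with Smooth Trends

### 2.1 Formulation

A *shape class* $\mathcal F$ is a nonempty convex set of $C^2$ functions on $[0,1]$ with $\mathcal F=-\mathcal F$. Its members satisfy $f(0)=f'(0)=0$ and $\|f''\|_\infty\le M$ for a constant $M$. In period $t\in[T]$, arm $a\in\{1,2\}$ has potential outcome
$$r_t(a)=\mu_a(t)+\varepsilon_{a,t},\qquad \mu_a(t)=\theta_{a,0}+\theta_{a,1}t+Tf_a(t/T),\tag{1}$$
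where $\|\theta_a\|\le S$ and $f_a\in\mathcal F$. The noise terms are independent, centered and $\sigma^2$-sub-Gaussian, and $S,\sigma>0$. The model of [12] is $\mathcal F=\{0\}$.

The dynamic treatment effect is $\Delta=\mu_1-\mu_2$. With $\Lambda=S+M$, we have $|\mu_a'|\le\Lambda$ and $|\Delta(t)|\le4\Lambda t$ for $t\ge1$.

A design $\pi$ knows $T,S,\sigma$ and $\mathcal F$. It chooses $a_t$ from the history, possibly at random, and observes only $r_t=r_t(a_t)$. At the end it reports an estimate $\hat\Delta$. Its regret is $\mathcal R=\sum_t(\max_a\mu_a(t)-\mu_{a_t}(t))$. Taking suprema over instances $\nu$, define
$$\mathrm{Reg}(\pi)=\sup_\nu\mathbb E_\nu\mathcal R,\qquad \mathrm{Err}(\pi)=\sup_\nu\mathbb E_\nu\max_{t\in[T]}|\hat\Delta(t)-\Delta(t)|,\qquad R_T^*(\mathcal F)=\inf_\pi\mathrm{Reg}(\pi).$$
We write $L=\log T$. Constants may depend on $S,\sigma,\mathcal F$, and all bounds are for sufficiently large $T$.

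**Denjoy–Carleman classes.** Let $\mathbf M=(M_j)_{j\ge0}$ be positive and log-convex. The class $\mathcal F_{\mathbf M}$ consists of all $f\in C^\infty[0,1]$ with $f(0)=f'(0)=0$ and $\|f^{(j)}\|_\infty\le M_j$ for $j\ge2$. We use the Denjoy–Carleman theorem [5, Theorems 1.3.5 and 1.3.8] in the following form.

- If $\sum_jM_j/M_{j+1}=\infty$, the class is *quasi-analytic*: a function on $[0,1]$ with $\|f^{(j)}\|_\infty\le C^{j+1}M_j$ and $f^{(j)}(0)=0$ for all $j\ge0$ is zero.
- If the sum is finite, there is a nonzero compactly supported $\zeta\in C^\infty(\mathbb R)$ with $\|\zeta^{(j)}\|_\infty\le C^{j+1}M_j$ for some $C$ and all $j$.

**Analytic classes.** Fix $B>0$ and a bounded, simply connected domain $\Omega\supset[0,1]$ that is symmetric about the real axis. The class $\mathcal F_\Omega$ consists of all holomorphic $f$ on $\Omega$ that are real on $[0,1]$ and satisfy $|f|\le B$ and $f(0)=f'(0)=0$.

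Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real on $[0,1]$, and there $0<c_\varphi\le\varphi'\le C_\varphi$. Put
$$q=\varphi(1)\in(0,1),\qquad g=\log(1/q).$$
Thus $g$ is the Green's function of $\Omega$ at the pair $(0,1)$. For the disc $\{|z|<\varrho\}$, it equals $\log\varrho$.

**Remark 1.** The slope of arm $a$ is $\theta_{a,1}+f_a'(t/T)$. It changes by at most $M/T$ per period, and $M$ may be any small positive constant.

### 2.2 Design of Experiments with Smooth Trends

Our design is called *Probe, Extrapolate and Track* (PET). Its inputs are integers $k\ge1$ and $\ell\ge2$ with $n=k\ell+2\le T$, an extrapolation rule, and deterministic tolerances $\lambda_t\ge0$ for $n<t\le T$. The rule maps $k+1$ early observations of arm $a$ to a curve $\hat\mu_a$.

Set $b=\sigma\sqrt{2\log(4T^4)}$. For $t\le n$, put $d_a(t)=0$ and $\lambda_t=\Lambda$. For $t>n$, put $d_a(t)=\hat\mu_a(t)-\hat\mu_a(t-1)$.

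---

**Algorithm 1: Probe, Extrapolate and Track (PET)**

For $t=1,\dots,T$:

1. **Probe.** If $t=j\ell+a$ with $0\le j\le k$ and $a\in\{1,2\}$, play $a$ and go to the next period.
2. Let $s_a$ be the last period in which $a$ was played. Compute
$$F_a=r_{s_a}+\sum_{s_a<i\le t}d_a(i),\qquad w_a=\sum_{s_a<i\le t}\lambda_i,\qquad w=\max(w_1,w_2).$$
3. **Exploit.** If $|F_1-F_2|>2(b+w)$, play the arm with the larger $F_a$.
4. **Refresh.** Otherwise, if $w>b$, play an arm with $w_a=w$.
5. **Randomize.** Otherwise, draw $a_t$ from the distribution $p_t$ below.

---

Let $J=\lceil T^{3/5}\rceil$. Let $\mathcal N$ be the set of schedules $\kappa\in\{1,2\}^T$ with at most $J$ switches, and let $\eta=\sqrt{\log|\mathcal N|/T}$. In a randomizing period, define
$$y_t(a)=\operatorname{clip}_{[0,1]}\Big(\frac12-\frac{r_t(a)-F_1}{14b}\Big),\qquad \hat y_t(a)=\frac{y_t(a)\mathbf 1\{a_t=a\}}{p_t(a)}.$$
Both are zero in other periods. The distribution is
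$$p_t(a)\propto\sum_{\kappa\in\mathcal N:\,\kappa_t=a}\exp\Big(-\eta\sum_{s<t}\hat y_s(\kappa_s)\Big).$$

Let $\mathcal G$ be the event that $|\varepsilon_{a,t}|\le b$ for all $a$ and $t$. Call the inputs *valid* if, for every instance, on $\mathcal G$,
$$|d_a(t)-(\mu_a(t)-\mu_a(t-1))|\le\lambda_t\qquad\text{for all }a,t.\tag{2}$$
This holds automatically for $t\le n$.

**Theorem 1.** *For any shape class and valid inputs,*
$$\mathrm{Reg}(\mathrm{PET})\le C\Big(k^2\ell+\sum_{t>n}\lambda_t+T^{4/5}\log T\Big),$$
*where $C$ does not depend on the inputs.*

The first term pays for the probes, and the second pays for errors in the extrapolated slopes. The third comes from periods in which the arms are nearly tied. It is negligible in all our applications.

For analytic trends we interpolate by a polynomial in the variable $\varphi(t/T)$. Write
$$\delta_k=kT^{-1/k},\qquad \mathcal K=\{k\in\mathbb N:\ L^{1/3}\le k\le L/\log L+\sqrt L\}.$$
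Uniformly over $k\in\mathcal K$, both $\delta_k$ and $q^k$ tend to zero and equal $T^{-o(1)}$.

**Theorem 2.** *For $\mathcal F_\Omega$ and every $k\in\mathcal K$, PET with suitable inputs and a suitable estimator satisfies*
$$\mathrm{Reg}\le CT(\delta_k+q^k),\qquad \mathrm{Err}\le CTq^k.$$

Each additional degree reduces the error by the factor $q$. However, a term of degree $k$ emerges from the noise only around period $T^{1-1/k}$, and PET takes order $k$ probes at that scale.

### 2.3 Optimality of the Design

We first show that a shape which starts slowly is invisible to a design with low regret.

**Lemma 1.** *Let $h\in\mathcal F$ be nonzero. There are constants $c,\rho_0>0$ depending on $h$, a linear instance $\nu$, and an instance $\nu'$ obtained by giving arm 2 the shape $h$ or $-h$, with the following property. Suppose $0<\rho\le\rho_0$ and*
$$|h(x)|\le\frac{\sigma x}{\rho T}\quad\text{on }[0,\rho].$$
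*Then every design with $\mathbb E_\nu\mathcal R\le c\rho T$ has $\mathbb E_{\nu'}\mathcal R\ge cT^2$.*

**Theorem 3 (Cost of Misspecification).** *Suppose the shape class $\mathcal F\subset C^\infty[0,1]$ spans an infinite-dimensional space, and let $\beta<1$. Any sequence of designs with expected regret $O(T^\beta)$ on linear instances has $\mathrm{Reg}=\Omega(T^2)$ on $\mathcal F$. Moreover, $R_T^*(\mathcal F)=T^{1-o(1)}$.*

This applies whatever tests of linearity the design runs. It leaves open whether the welfare loss per participant can still vanish, which the next theorem settles for Denjoy–Carleman classes.

**Theorem 4 (Sublinear Regret).**

*(a) Every shape class has $R_T^*(\mathcal F)=O(T)$.*

*(b) If $\mathcal F$ contains a nonzero function that vanishes near $0$, then $R_T^*(\mathcal F)=\Theta(T)$.*

*(c) If $\sum_jM_j/M_{j+1}=\infty$, then $R_T^*(\mathcal F_{\mathbf M})=o(T)$. Otherwise $R_T^*(\mathcal F_{\mathbf M})=\Theta(T)$.*

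Part (b) covers every class defined by positive bounds on finitely many derivatives. By part (c), the bounds $M_j=j!$ allow sublinear regret, while $M_j=(j!)^s$ does not for any $s>1$.

For the exact analytic rate we need more than two hypotheses. The next lemma shows that the full probing cost $T\delta_k$, including the factor $k$, is necessary.

**Lemma 2.** *For $\mathcal F_\Omega$ there is $c>0$ such that, for every $k\in\mathcal K$ and every design,*
$$\mathrm{Reg}\le cT\delta_k\quad\Longrightarrow\quad \mathrm{Err}\ge cTq^k\ \text{ and }\ \mathrm{Reg}\ge cTq^k.$$

The regret budget limits the *sum of the times* at which the inferior arm is played. Under a suitable Gaussian prior, every history within this budget leaves uncertainty of order $Tq^k$ about late outcomes. If the arms cross near period $T$, then with constant probability the design switches too early or too late, and loses that amount.

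**Theorem 5 (Optimal Regret Rate).**
$$R_T^*(\mathcal F_\Omega)=\Theta\big(T(\log T)^{1/4}e^{-\sqrt{g\log T}}\big).$$

**Theorem 6 (Pareto Frontier).** *For $\mathcal F_\Omega$, uniformly over $1\le v\le gL/\log L$,*
$$\inf\{\mathrm{Reg}(\pi):\mathrm{Err}(\pi)\le Te^{-v}\}=\Theta\Big(T\max\big\{L^{1/4}e^{-\sqrt{gL}},\ v\,e^{-gL/v}\big\}\Big).$$

PET attains both rates. The parameters $B$, $S$ and $\sigma$ affect only the constants. For $v\ge\sqrt{gL}$, the optimal regret satisfies $\log(T/\mathrm{Reg})=gL/v-\log v+O(1)$. If also $v=o(L/\log L)$, multiplying by $v$ gives the product formula of Section 1.1.

## 3 Discussion

Our results concern two arms, a known horizon and a known class. The nonlinear term in (1) has the same order as the linear term, and we do not treat deviations of smaller order. We measure error on the whole effect curve, whereas [12] measures it on two coefficients, so the two frontiers concern different estimands.

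Two questions remain open. For general quasi-analytic $\mathbf M$, we do not determine how fast $R_T^*/T$ tends to zero. In the analytic case, we do not determine the frontier for $v>gL/\log L$.

## 4 Conclusion

When gaps grow with time, sublinear regret requires predicting an abandoned arm from early data. No rate $T^\beta$ with $\beta<1$ extends from linear trends to an infinite-dimensional class of smooth shapes in our model. Among Denjoy–Carleman classes, sublinear regret extends exactly to the quasi-analytic ones. For analytic trends, one conformal invariant determines both the optimal regret and its trade-off with estimation.

## Appendix: Proofs

### A.1 Proof of Theorem 1

A union bound gives $\mathbb P(\mathcal G^c)\le T^{-3}$. Since $\mathcal R\le4\Lambda T^2$, this event contributes $O(1)$ to the expected regret. The probes cost at most $2(k+1)\cdot4\Lambda n=O(k^2\ell)$.

On $\mathcal G$, (2) gives $|F_a-\mu_a(t)|\le b+w_a$. Hence exploiting periods cost nothing. A refresh of arm $a$ costs at most $|\Delta(t)|\le4(b+w)\le8w_a$. The intervals $(s_a,t]$ belonging to refreshes of one arm are disjoint. So all refreshes together cost at most $16(n\Lambda+\sum_{t>n}\lambda_t)$.

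It remains to treat the randomizing periods. Let $\tilde\Delta$ be the piecewise linear interpolant of $\Delta$ on $J$ equal pieces of $[0,T]$. Since $|\Delta''|\le2M/T$, we have $|\tilde\Delta-\Delta|\le MT/(4J^2)$. Let the schedule $\kappa$ play arm 1 exactly when $\tilde\Delta(t)\ge0$. Then $\kappa\in\mathcal N$, and its regret is at most $MT^2/(4J^2)=O(T^{4/5})$.

Let $Z_t$ be the total weight of all schedules before period $t$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\log\frac{Z_{t+1}}{Z_t}\le-\eta y_t(a_t)+\frac{\eta^2}{2}\sum_ap_t(a)\hat y_t(a)^2.$$
Also $Z_1=|\mathcal N|$ and $Z_{T+1}\ge\exp(-\eta\sum_t\hat y_t(\kappa_t))$. Given the past and the current potential outcomes, $\hat y_t$ is unbiased for $y_t$, and the last sum in the display has expectation at most 2. Therefore
$$\mathbb E\sum_t\big(y_t(a_t)-y_t(\kappa_t)\big)\le\frac{\log|\mathcal N|}{\eta}+\eta T=2\sqrt{T\log|\mathcal N|}.$$

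Let $I_t$ indicate a randomizing period. On $\mathcal G$, such a period has $|r_t(a)-F_1|\le7b$ for both arms, so no clipping occurs. The current noise is independent of $(I_t,a_t)$. Hence
$$\mathbb E\sum_tI_t\big(\mu_{\kappa_t}(t)-\mu_{a_t}(t)\big)=\mathbb E\sum_tI_t\big(r_t(\kappa_t)-r_t(a_t)\big)\le28b\sqrt{T\log|\mathcal N|}+O(1).$$
The $O(1)$ term bounds $\mathbb E\big[\mathbf 1_{\mathcal G^c}\sum_t(|\Delta(t)|+|\varepsilon_{1,t}|+|\varepsilon_{2,t}|+14b)\big]$, using Cauchy–Schwarz for the noise terms. Since $|\mathcal N|\le2T^J$, the right side is $O(T^{4/5}\log T)$. Adding the regret of $\kappa$ completes the proof. ∎

### A.2 Proof of Theorem 2

Take
$$\ell=\Big\lceil\frac{2eT}{c_\varphi k}\Big(\frac bT\Big)^{1/k}\Big\rceil.$$
On $\mathcal K$ we have $b^{1/k}\to1$. Thus $k^2\ell=O(T\delta_k)$, $\ell\ge2$ and $n\le T$.

Fix an arm $a$, and put $z_j=\varphi((j\ell+a)/T)$ for $0\le j\le k$. Then $\sum_jz_j=O(\delta_k)$, so $\sum_jz_j\le q/2$. The function $u_a(x)=\mu_a(Tx)/T$ is holomorphic on $\Omega$ and bounded by a constant. The same therefore holds for $U=u_a\circ\varphi^{-1}$ on the unit disc.

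Let $\hat U$ be the polynomial of degree at most $k$ with $\hat U(z_j)=r_{j\ell+a}/T$. The extrapolation rule is $\hat\mu_a(t)=T\hat U(\varphi(t/T))$.

With $\omega(z)=\prod_j(z-z_j)$, Hermite's remainder formula gives
$$U(z)-\hat U(z)=\omega(z)D(z)-\sum_{j=0}^k\frac{\varepsilon_{a,j\ell+a}}{T\,\omega'(z_j)}\prod_{i\ne j}(z-z_i),\qquad D(z)=\frac1{2\pi \mathrm i}\oint\frac{U(s)\,ds}{\omega(s)(s-z)}.$$
Let the contour approach the unit circle, where $|\omega|\ge1-\sum_jz_j\ge1/2$. This bounds $D$ and $D'$ by constants on $[0,q]$.

Since $|z_i-z_j|\ge c_\varphi\ell|i-j|/T$,
$$\sum_j\frac1{|\omega'(z_j)|}\le\Big(\frac T{c_\varphi\ell}\Big)^k\sum_j\frac1{j!(k-j)!}\le\Big(\frac{2eT}{c_\varphi\ell k}\Big)^k\le\frac Tb.$$
For $z\in[0,q]$, put $z_+=\max(z,q/2)$, so that $|z-z_j|\le z_+$. On $\mathcal G$, the remainder formula and its derivative give
$$|U(z)-\hat U(z)|\le C_1z_+^k,\qquad |U'(z)-\hat U'(z)|\le C_1kz_+^{k-1}.\tag{3}$$

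Thus the tolerances
$$\lambda_t=C_1T\int_{\varphi((t-1)/T)}^{\varphi(t/T)}kz_+^{k-1}\,dz\qquad(t>n)$$
are valid. They sum to at most $C_1T(q^k+k(q/2)^k)\le2C_1Tq^k$. Theorem 1 now gives the regret bound, because $q^k=T^{-o(1)}$.

Finally, let $\hat\Delta$ be $\hat\mu_1-\hat\mu_2$ clipped to $[-4\Lambda T,4\Lambda T]$. The error bound follows from (3) and $\mathbb P(\mathcal G^c)\le T^{-3}$. ∎

### A.3 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Replacing $h$ by $-h$ if necessary, assume that $h$ is positive somewhere. Choose $\vartheta\in(0,S]$, $c_1>0$ and a nondegenerate closed interval $I\subset(0,1]$ such that $h(x)-\vartheta x\ge c_1$ on $I$. Put $\rho_0=\frac12\min I$.

Both instances have $N(0,\sigma^2)$ noise and $\mu_1(t)=\vartheta t$. Arm 2 has mean $0$ under $\nu$ and mean $Th(t/T)$ under $\nu'$. Let
$$Q=\Big\{\sum_{t:\,a_t=2}t\le\rho T\Big\}.$$
If $\mathbb E_\nu\mathcal R\le\vartheta\rho T/4$, Markov's inequality gives $\mathbb P_\nu(Q)\ge3/4$.

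Modify the design so that it plays arm 1 forever once it is about to violate this budget. Then $Q$ is the event that the modification is never triggered. For the modified design, including its random seed, the chain rule gives
$$\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu'})=\mathbb E_\nu\sum_{t:\,a_t=2}\frac{T^2h(t/T)^2}{2\sigma^2}\le\frac12\,\mathbb E_\nu\sum_{t:\,a_t=2}\Big(\frac t{\rho T}\Big)^2\le\frac12.$$
Pinsker's inequality yields $\mathbb P_{\nu'}(Q)\ge1/4$. On $Q$, arm 2 is never played when $t/T\in I$. Hence $\mathbb E_{\nu'}\mathcal R\ge\frac14c_1T(|I|T-1)$. ∎

*Proof of Theorem 3.* Fix an integer $j>\max\{1,1/(1-\beta)\}$. The span of $\mathcal F$ contains a nonzero $h$ whose derivatives of orders below $j$ vanish at $0$. By convexity and symmetry, we may scale $h$ into $\mathcal F$.

Since $|h(x)|\le Cx^j$, Lemma 1 applies with $\rho=c'T^{-1/j}$ for small $c'$. We have $T^\beta=o(\rho T)$, which proves the first claim. The lemma also gives $R_T^*=\Omega(T^{1-1/j})$ for every large $j$. Together with Theorem 4(a), proved next, this gives the second claim. ∎

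### A.4 Proof of Theorem 4

For (a), apply Theorem 1 with $k=1$, $\ell=2$, $\hat\mu_a=0$ and $\lambda_t=\Lambda$. For (b), apply Lemma 1 with a small fixed $\rho$.

For (c), first suppose the sum is finite. Translate the function $\zeta$ from Section 2.1 so that its support begins at $0$. Then $h(x)=C^{-1}\zeta((x-\frac12)/C)$ is a nonzero member of $\mathcal F_{\mathbf M}$ that vanishes on $[0,\frac12]$. Part (b) applies.

Now suppose the sum is infinite. By the Arzelà–Ascoli theorem, the set
$$\mathcal U=\{x\mapsto c_0+c_1x+f(x):\ |c_0|,|c_1|\le S,\ f\in\mathcal F_{\mathbf M}\}$$
is compact in $C^\infty[0,1]$. It contains $u_a(x)=\mu_a(Tx)/T$.

Fix $\lambda>0$. There are $k\ge1$ and $\delta>0$ such that, for $u,\tilde u\in\mathcal U$,
$$\max_{0\le j\le k}|u^{(j)}(0)-\tilde u^{(j)}(0)|\le\delta\quad\Longrightarrow\quad\|u'-\tilde u'\|_\infty\le\lambda.\tag{4}$$
Otherwise, compactness would give two distinct members of $\mathcal U$ with the same Taylor series at $0$. Their difference would contradict quasi-analyticity.

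Run PET with this $k$ and $\ell=\lceil T^{k/(k+1)}\rceil$. Fix a dense sequence in $\mathcal U$. Let $\hat u_a$ be its first member with $|T\hat u_a(t/T)-r_t|\le2b$ at all probes $t$ of arm $a$, or zero if there is none. Set $\hat\mu_a(t)=T\hat u_a(t/T)$.

On $\mathcal G$ such a member exists, and $h=\hat u_a-u_a$ satisfies $|h(t/T)|\le3b/T$ at these probes. For $j\le k$, the $j$th forward difference of these values equals $(\ell/T)^jh^{(j)}(x)$ for some $x\in[0,n/T]$. Therefore
$$|h^{(j)}(0)|\le\frac{3\cdot2^jb}{T}\Big(\frac T\ell\Big)^j+\frac nT\|h^{(j+1)}\|_\infty.$$
Both terms tend to zero uniformly over instances. By (4), the tolerances $\lambda_t=\lambda$ for $t>n$ are valid for large $T$.

Since $k^2\ell=o(T)$, Theorem 1 gives $\limsup_TR_T^*/T\le C\lambda$. The constant does not depend on $\lambda$, which was arbitrary. ∎

### A.5 Proof of Lemma 2

**Step 1: the prior.** Put
$$m=\lfloor k/2\rfloor,\qquad \gamma=\min\{\sigma,B/34\},\qquad \vartheta=\min\Big\{S,\frac{B}{2\sup_\Omega|z|^2}\Big\}.$$
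Let $\psi(z)\in\mathbb R^{m+1}$ have coordinates $\psi_i(z)=(q/2)^iz^{k-i}$ for $0\le i\le m$. Draw $\xi\sim N(0,I_{m+1})$, and define the polynomial
$$H(z)=\gamma\big(9z^k+\xi^\top\psi(z)\big).$$
For a fixed $\chi\in\{0,1\}$, use $N(0,\sigma^2)$ noise and
$$\mu_1(t)=\vartheta t,\qquad\mu_2(t)=Tf_2(t/T),\qquad f_2(x)=\chi\vartheta x^2+H(\varphi(x)).$$
Then
$$\Delta(t)=\vartheta t(1-\chi t/T)-TH(\varphi(t/T)).$$

The event $E=\{\sum_i2^{-i}|\xi_i|\le8\}$ has probability at least $3/4$, by Markov's inequality. On $E$ we have $|H|\le17\gamma\le B/2$ in the unit disc. Since also $k-m\ge2$, it follows that $f_2\in\mathcal F_\Omega$. Moreover, on $E$,
$$H(q)\ge\gamma q^k,\qquad |H(z)|\le17\gamma q^{k-1}z\quad(0\le z\le q).\tag{5}$$
Because $q^k\to0$, on $E$ we get
$$\Delta(t)\ge\vartheta t/4\quad\text{for all }t\text{ if }\chi=0,\text{ and for }t\le T/2\text{ if }\chi=1.\tag{6}$$

A design is defined on all outcome sequences, so we can run it under the untruncated Gaussian prior. All probabilities below refer to this joint law. Put $R=8\,\mathrm{Reg}(\pi)$ and $E'=E\cap\{\mathcal R\le R\}$. Markov's inequality, applied for each $\xi$ in $E$, gives
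$$\mathbb P(E')\ge\tfrac34\cdot\tfrac78>\tfrac12.\tag{7}$$

Call a history *cheap* if
$$\sum_{s:\,a_s=2}\varphi(s/T)\le\rho:=\tfrac m2T^{-1/k}.$$
We have $\delta_k/6\le\rho\le q/4$. Assume $\mathrm{Reg}(\pi)\le cT\delta_k$ with $c\le\vartheta/(200C_\varphi)$. On $E'$, the periods covered by (6) contribute at most $4C_\varphi R/(\vartheta T)\le\rho$ to this sum.

**Step 2: cheap histories leave uncertainty.** The design's action probabilities do not depend on $\xi$. So, given a history and also the next action if there is one, $\xi$ is Gaussian with precision matrix
$$V=I+\frac{\gamma^2T^2}{\sigma^2}\sum_j\psi(z_j)\psi(z_j)^\top.$$
Here $z_1\ge z_2\ge\cdots$ list the values $\varphi(s/T)$ at which arm 2 has been observed, padded with zeros.

Suppose the history is cheap. Define a polynomial $P$ and its coefficient vector $\mathbf p$ by
$$P(z)=z^{k-m}\prod_{i=1}^m(z-z_i)=\mathbf p^\top\psi(z).$$
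The coefficient of $z^{k-i}$ in $P$ is at most $\rho^i$ in absolute value. Thus $|\mathbf p_i|\le(2\rho/q)^i\le2^{-i}$, and $\|\mathbf p\|^2\le2$.

For $j\le m$ we have $P(z_j)=0$. For $j>m$ we have $z_j\le\rho/m$, and the arithmetic–geometric mean inequality gives
$$\prod_{i\le m}|z_j-z_i|\le\prod_{i\le m}z_i\le(\rho/m)^m.$$
Therefore
$$\sum_jP(z_j)^2\le(\rho/m)^{2k-1}\sum_jz_j\le m(\rho/m)^{2k}=m4^{-k}T^{-2}\le T^{-2}.$$
Since $\gamma\le\sigma$, it follows that $\mathbf p^\top V\mathbf p\le3$.

For $z\in[q/2,q]$, we have $P(z)\ge z^k(1-\rho/z)\ge z^k/2$. By Cauchy–Schwarz, the posterior variance of $H(z)$ is
$$\gamma^2\psi(z)^\top V^{-1}\psi(z)\ge\frac{\gamma^2P(z)^2}{\mathbf p^\top V\mathbf p}\ge\frac{\gamma^2z^{2k}}{12}.$$
Hence, if $z=\varphi(t/T)\ge q/2$, the posterior of $\Delta(t)$ is Gaussian with standard deviation at least $\gamma Tz^k/4$. Bounding its density gives, for any cheap history, any real $y$ and any $x>0$,
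$$\mathbb P\big(|\Delta(t)-y|\le x\ \big|\ \text{history}\big)\le\frac{4x}{\gamma Tz^k}.\tag{8}$$

**Step 3: estimation error.** Take $\chi=0$. On $E'$ the whole history is cheap. By (8), with probability at most $1/4$ the history is cheap and $|\hat\Delta(T)-\Delta(T)|\le\gamma Tq^k/16$. By (7), with probability at least $1/4$ the instance lies in the class and the error exceeds this amount. Thus $\mathrm{Err}(\pi)\ge\gamma Tq^k/64$.

**Step 4: regret.** Take $\chi=1$, and suppose for contradiction that $R\le\gamma Tq^k/32$. Let $\tau$ be the first period after $T/2$ in which arm 2 is played.

On $E'$, (5) gives $\Delta(T)<-R$. So arm 2 is played in period $T$, and $\tau\le T$. The history before $\tau$ is cheap. Playing arm 2 at $\tau$ forces $\Delta(\tau)\le R$, which with (5) gives $\vartheta(T-\tau)/2\le18\gamma Tq^k$. Thus $\tau$ lies in the deterministic window
$$W=\{t\le T:\ 1-t/T\le36\gamma q^k/\vartheta\}.$$

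For $t\in W$ we have $\varphi(t/T)\ge q-O(q^k)$. Since $kq^k\to0$, every $t\in W$ satisfies
$$t-1>T/2,\qquad \varphi(t/T)\ge q/2,\qquad \varphi(t/T)^k\ge q^k/2.$$
On $E'$, arm 1 was therefore played at $\tau-1$, which forces $\Delta(\tau-1)\ge-R$. Since $|\Delta'|\le2\Lambda$ on $E$, we obtain $|\Delta(\tau)|\le R+2\Lambda$.

For each $t\in W$, consider the event that $\tau=t$ and the history before $t$ is cheap. It is determined by that history and $a_t$, and these events are disjoint for different $t$. Applying (8) to each and summing gives
$$\mathbb P(E')\le\frac{8(R+2\Lambda)}{\gamma Tq^k}\le\frac14+o(1),$$
because $Tq^k\to\infty$. This contradicts (7). Hence $\mathrm{Reg}(\pi)\ge\gamma Tq^k/256$. Taking $c=\min\{\vartheta/(200C_\varphi),\gamma/256\}$ proves the lemma. ∎

### A.6 Proofs of Theorems 5 and 6

Let
$$k_*=\Big\lceil\sqrt{L/g}-\frac{\log L}{4g}\Big\rceil\in\mathcal K.$$
Then
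$$gk_*=\sqrt{gL}-\tfrac14\log L+O(1),\qquad L/k_*=\sqrt{gL}+\tfrac14\log L+O(1).$$
Since $k_*\asymp\sqrt L$, it follows that
$$q^{k_*}\asymp\delta_{k_*}\asymp L^{1/4}e^{-\sqrt{gL}}.$$
Theorem 2 gives the upper bound in Theorem 5. Lemma 2 gives $\mathrm{Reg}\ge cT\min(\delta_{k_*},q^{k_*})$ for every design, which is the lower bound.

For Theorem 6, extend $\delta_k$ to real $k>0$. It is increasing, and for $k\ge k_*/2$ its logarithmic derivative $1/k+L/k^2$ is bounded. In this range, shifting $k$ by a constant changes $\delta_k$ by at most a constant factor.

First let $gk_*\le v\le gL/\log L$, and let $C_2$ be a large fixed integer. Both choices of $k$ below lie in $\mathcal K$.

- With $k=\lceil v/g\rceil+C_2$, Theorem 2 gives $\mathrm{Err}\le Te^{-v}$. It also gives $\mathrm{Reg}=O(T\delta_{v/g})$, because $q^k\le q^{k_*}\asymp\delta_{k_*}\le\delta_k$.
- With $k=\lfloor v/g\rfloor-C_2$, we have $cTq^k>Te^{-v}$. By Lemma 2, every design with $\mathrm{Err}\le Te^{-v}$ has $\mathrm{Reg}>cT\delta_k=\Omega(T\delta_{v/g})$.

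Since $\delta_{v/g}=(v/g)e^{-gL/v}\ge\delta_{k_*}$, this proves the claim in this range.

Now let $1\le v<gk_*$. Then $ve^{-gL/v}\le g\delta_{k_*}$, so the claimed rate is $\Theta(T\delta_{k_*})$. Theorem 5 gives the lower bound, and the design for $v=gk_*$ gives the upper bound. ∎
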